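# The Exact High SNR Risk of Optimal Fixed and Adaptive Designs in Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurement matrices for sparse linear regression are often optimized or learned. However, exact risk formulas are available only for particular random ensembles, so the most that any design can gain is unknown. Wu and Verdú located the sampling rate above which the optimal design has bounded noise sensitivity, and left its risk undetermined. This paper finds that risk at high signal to noise ratio (SNR). Let the coefficients be i.i.d. from a finite variance mixture of a discrete law and an absolutely continuous law of weight $\gamma$, and let the sampling rate be $R\in(\gamma,1]$. The ratio of mean square error to noise variance tends to $\gamma(1-\gamma)/(R-\gamma)$ for the best fixed design and to $\gamma^2/R$ for the best adaptive design. The lower bound for fixed designs rests on a sharp trace inequality for random column subsets of an arbitrary matrix. This inequality also proves the conjectured asymptotic optimality of the MANOVA spectrum for noise amplification and capacity under erasures.

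## I. Introduction

Experimental design in linear regression is the choice of the matrix $X\in\mathbb R^{n\times p}$ in the model
$$y=X\beta+w,\qquad w\sim\mathcal N(0,\sigma^2I_n),$$
so that $\beta$ can be estimated accurately. The designer has $n=\lfloor Rp\rfloor$ measurements and an energy budget $\|X\|_F^2\le n$. The entries of $\beta$ are i.i.d., independent of $w$, with finite second moment and law
$$P=(1-\gamma)P_d+\gamma P_c,\qquad 0<\gamma<1. \tag{1}$$
Here $P_d$ is discrete and $P_c$ is absolutely continuous. The spike and slab prior is the case $P_d=\delta_0$. We assume neither smoothness of $P_c$ nor finite entropy of $P_d$.

Many methods optimize or learn $X$, either in advance or sequentially [2]–[4]. In this paper, we find the smallest risk that any such method can have as $\sigma^2\to0$.

### A. Notations used in this paper

We write $[p]=\{1,\dots,p\}$. $X_j$ is column $j$ of $X$, $X_S$ is the submatrix with columns in $S$, and $e_j$ is a coordinate vector. $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzero entries. $\mathrm{KL}$, $\mathrm{ent}$ and $h_2$ denote relative, differential and binary entropy, in nats. $\phi_v$ is the $\mathcal N(0,v)$ density. A Haar matrix is uniformly distributed among matrices with orthonormal rows.

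### B. Prior literature on optimal designs

Wu and Verdú [1] defined the distortion of the optimal linear encoder, which is $D_F$ below. They showed that its noise sensitivity has a phase transition at $R=\gamma$, and gave the weak noise value $\gamma/(R-\gamma)$ for i.i.d. Gaussian matrices. They computed $D_F$ for a Gaussian prior and noted that no general formula is known [1, Sec. 4.2 of the arXiv version].

Later exact or replica analyses concern Gaussian matrices [5] and rotationally invariant ensembles [6]–[8]. They show that orthogonal rows can improve on i.i.d. rows, but they do not cover arbitrary matrices. Bounds that do cover arbitrary matrices are tight only up to constant or logarithmic factors [9]–[11].

The question is nontrivial even if the estimator is told the support $S$. One must then minimize $\mathbb E\,\mathrm{tr}(X_S^TX_S)^{-1}$ over $X$. Chen, Rodrigues and Wassell [12] solved a relaxation of this problem. Haikin, Zamir and their coauthors conjectured that frames whose random subframes have the MANOVA spectrum are asymptotically optimal, both for this trace and for the log determinant [13], [14]. They proved the corresponding bounds for moments up to order four [15]. To our knowledge, the conjecture for the inverse trace has remained open.

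For adaptive designs, Wei and Hero [16] attain the oracle gain at high SNR by first observing all $p$ coordinates. Compressive adaptive schemes such as [17] use order $k\log p$ measurements for $k$ nonzero entries. Neither approach reaches sampling rates near $\gamma$.

### C. Contributions of this paper

Let $D_F$ and $D_A$ be the optimal risks per coordinate of fixed and adaptive designs (Definition 1). For every prior (1) and every $\gamma<R\le1$, we prove
$$\lim_{\sigma\to0}\frac{D_F(R,\sigma^2)}{\sigma^2}=\frac{\gamma(1-\gamma)}{R-\gamma},\qquad \lim_{\sigma\to0}\frac{D_A(R,\sigma^2)}{\sigma^2}=\frac{\gamma^2}{R}. \tag{2}$$
The first limit follows from Theorems 1 and 3, and the second from Theorems 4 and 5.

Thus the best fixed matrix improves on a Gaussian matrix by exactly the factor $1-\gamma$, even if it is tuned to $P$ and $\sigma$. An adaptive design does as well as a designer who knows the support in advance, at every rate above $\gamma$. We also prove the conjectured MANOVA bounds (Corollary 1), from an inequality valid at every matrix size and every SNR (Theorem 2).

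### D. Organization of paper

Section II collects standard facts and definitions. Sections III and IV treat fixed and adaptive designs. Section V compares the resulting risks numerically.

## II. Mathematical preliminaries

### A. Standard facts

**Lemma 1** [20, Theorem II.13]. Let $G$ have $l$ rows and i.i.d. $\mathcal N(0,1)$ entries, and let $V$ be a fixed subspace of dimension at most $s$. With probability at least $1-2e^{-t^2/2}$,
$$\big|\,\|Gv\|-\sqrt l\,\|v\|\,\big|\le(\sqrt s+t)\|v\|\quad\text{for all }v\in V.$$

**Lemma 2.** Let $H$ be an $l\times m$ Haar matrix with $l<m$, and let $|S|=k\le l-2$. Then
$$\mathbb E\,\mathrm{tr}(H_S^TH_S)^{-1}=\frac{k(m-k-1)}{l-k-1},$$
which is increasing in $k$.

*Proof.* Fix $j\in S$. The reciprocal of the corresponding diagonal entry of the inverse is the squared distance from $H_j$ to the span of the other columns of $H_S$. This is the squared length of the projection of $e_j$ onto the part of the row space of $H$ that vanishes on $S\setminus\{j\}$. That part is a uniform $(l-k+1)$-dimensional subspace of $\mathbb R^{m-k+1}$. The squared length therefore has law $\mathrm{Beta}(\frac{l-k+1}2,\frac{m-l}2)$, whose inverse moment is $\frac{m-k-1}{l-k-1}$. ∎

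**Lemma 3.** Let $Q=\mathcal N(\mu,C)$ with $0\prec C\preceq vI$. Every law $\Pi$ with finite second moment satisfies
$$\sqrt{\mathrm{tr}\,C}\le\sqrt{\mathrm{tr}\,\mathrm{Cov}(\Pi)}+\sqrt{2v\,\mathrm{KL}(\Pi\|Q)}.$$

*Proof.* Talagrand's inequality [21] bounds the squared quadratic Wasserstein distance to the standard Gaussian by twice the relative entropy. An affine change of variables gives $W_2^2(\Pi,Q)\le2v\,\mathrm{KL}(\Pi\|Q)$. By the triangle inequality in $L^2$, the square root of the total variance is 1-Lipschitz in $W_2$. ∎

### B. Designs and block schemes: Definitions

**Definition 1.** In an *adaptive design*, row $i$ of $X$ is a measurable function of $y_1,\dots,y_{i-1}$ and an independent random seed. In a *fixed design*, it depends on the seed alone. In both cases $\|X\|_F^2\le n$ almost surely. We set
$$D(R,\sigma^2)=\limsup_{p\to\infty}\frac1p\inf\mathbb E\|\hat\beta-\beta\|^2.$$
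The infimum is over all estimators and all fixed designs for $D=D_F$, or all adaptive designs for $D=D_A$.

Randomization does not help a fixed design, since one can choose the best seed. Note that $p\to\infty$ is taken before $\sigma\to0$. Our constructions begin with the opposite order.

**Definition 2.** A *block scheme* of length $m$ specifies, for each $\sigma$, a design and an estimator for $\beta\sim P^{\otimes m}$. Its number of measurements $N$ and its energy $\mathcal E$ may be random. It has *parameters* $(\rho,c,\theta)$ if there are events $\mathcal G=\mathcal G_\sigma$ such that, as $\sigma\to0$,
$$\limsup\mathbb EN\le\rho m,\qquad\limsup\mathbb E\mathcal E\le\rho m,$$
$$\limsup\mathbb P(\mathcal G^c)\le\theta,\qquad\limsup\sigma^{-2}\,\mathbb E\big[\|\hat\beta-\beta\|^21_{\mathcal G}\big]\le cm.$$

In words, the scheme is accurate on $\mathcal G$ and may make arbitrarily large errors elsewhere.

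## III. High SNR risk of fixed designs

### A. High SNR risk of fixed designs: Upper bound

Simply repeating a block scheme is not enough, because the failed blocks can contribute much more than $\sigma^2$ per coordinate. The next lemma repairs them at negligible cost. Its second stage is a form of $(1+\epsilon)$-approximate sparse recovery [19].

**Lemma 4.** Let $\rho<R$. Suppose that for every $\theta>0$ some block scheme has parameters $(\rho,c,\theta)$. Then $\limsup_{\sigma\to0}D_A/\sigma^2\le c$. If these schemes use fixed designs, the same bound holds for $D_F$.

*Proof.* Put $\epsilon=(R-\rho)/3$ and fix $c'>c$. Take $\theta\in(0,1/4)$ so small that
$$\delta=\frac{\sqrt{3\theta}+2\sqrt{h_2(2\theta)}}{\sqrt\epsilon}<1.$$
Take a corresponding scheme. Fix $\sigma$ so small that the four quantities in Definition 2 are strictly below $(\rho+\epsilon)m$, $(\rho+\epsilon)m$, $2\theta$ and $c'm$, respectively.

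**Stage 1.** Run the scheme independently on $\lfloor p/m\rfloor$ blocks, and estimate the leftover coordinates by zero. Call the result $\tilde\beta$, and let $d=\beta-\tilde\beta$. Let $s$ be the restriction of $d$ to the leftover coordinates and to the blocks where $\mathcal G$ fails.

By the law of large numbers, with probability tending to one as $p\to\infty$, this stage uses at most $(\rho+\epsilon)p$ measurements and at most that much energy, and
$$\|s\|_0\le k:=\lfloor2\theta p\rfloor,\qquad\|d-s\|^2\le c'\sigma^2p. \tag{3}$$

**Stage 2.** Take $l=\lceil\epsilon p\rceil$ further measurements $y'=G\beta+w'$, where $G$ has fresh i.i.d. $\mathcal N(0,1/p)$ entries. Let $\hat s$ minimize $\|y'-G(\tilde\beta+b)\|$ over $\|b\|_0\le k$.

Write $w'=\sigma\sqrt p\,g$. The matrix $[G,g]$ has i.i.d. $\mathcal N(0,1/p)$ entries and is independent of $d$. Moreover,
$$y'-G(\tilde\beta+b)=[G,g]\begin{pmatrix}d-b\\ \sigma\sqrt p\end{pmatrix}.$$
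As $b$ varies, the vectors on the right lie in $\binom pk\le e^{ph_2(2\theta)}$ subspaces of dimension at most $k+1$. Apply Lemma 1 to each, with $t=2\sqrt{ph_2(2\theta)}$. With probability tending to one, $[G,g]$ multiplies the length of every such vector by a factor in $\sqrt{l/p}\,[1-\delta,1+\delta]$. Comparing $\hat s$ with $s$ and using (3) gives
$$\|d-\hat s\|^2+\sigma^2p\le\Big(\frac{1+\delta}{1-\delta}\Big)^2(c'+1)\sigma^2p. \tag{4}$$

**Budgets.** With probability tending to one, $l$ and $\|G\|_F^2$ are at most $3\epsilon p/2$, so both budgets are met. Enforce them surely by stopping before either would be exceeded, and pad the design with zero rows. A fixed design remains fixed under this change.

**Expected error.** Let $M=\mathbb E\beta_1^2+1$, and let $\hat\beta$ be the projection of $\tilde\beta+\hat s$ onto the ball of radius $\sqrt{Mp}$. If the design stopped early, set $\hat\beta=0$.

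With probability tending to one, all the preceding events hold and $\beta$ lies in this ball. The projection then cannot increase the error in (4). On the remaining event,
$$\|\hat\beta-\beta\|^2/p\le2M+2\|\beta\|^2/p.$$
The right side converges in $L^1$, so this event contributes $o(1)$ to the expectation. Hence, for $D=D_A$ or $D=D_F$ as appropriate,
$$\limsup_{\sigma\to0}\frac{D}{\sigma^2}\le\Big(\frac{1+\delta}{1-\delta}\Big)^2(c'+1)-1.$$
Let $\theta\downarrow0$ and $c'\downarrow c$. ∎

**Theorem 1.** If $\gamma<R\le1$, then $\limsup_{\sigma\to0}D_F/\sigma^2\le\gamma(1-\gamma)/(R-\gamma)$.

*Proof.* Fix $\gamma<\gamma_1<\rho<R$. Since $P_d$ is discrete, there is a finite set $A$ of atoms with
$$\gamma_A:=\mathbb P(\beta_1\notin A)<\gamma_1.$$
Put $l=\lfloor\rho m\rfloor$ and $k_0=\lfloor\gamma_1m\rfloor$, with $m$ so large that $k_0\le l-2$. Observe $y=H\beta+\sigma z$, where $H$ is an $l\times m$ Haar matrix and $z$ is standard Gaussian. Then $N=\mathcal E=l$.

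A *pattern* is a pair $\pi=(T,a)$ with $T\subseteq[m]$, $|T|\le k_0$ and $a\in A^{[m]\setminus T}$. It defines the affine space $L_\pi=\{b:b_{[m]\setminus T}=a\}$. Select the pattern minimizing
$$\mathrm{dist}(y,HL_\pi)^2+\Gamma\sigma^2|T|,\qquad\Gamma=1/\sigma, \tag{5}$$
and output the least squares fit in $L_\pi$.

The conditions $\Gamma\to\infty$, $\Gamma\sigma^2\to0$ and the following two-case argument are those of Kallummil and Kalyani [18, Theorem 1]. Their spark condition would require $l\ge2k_0$, so we use almost sure injectivity in its place.

Let $S=\{j:\beta_j\notin A\}$, and fix $\beta$ with $|S|\le k_0$. The true pattern $\pi^*=(S,\beta_{S^c})$ has score at most
$$\sigma^2\|z\|^2+\Gamma\sigma^2|S|,$$
which tends to zero. For each $\pi$, the linear span of $L_\pi-\beta$ has dimension at most $k_0+1\le l$. So $H$ is almost surely injective on all these spans. Consider $\pi\ne\pi^*$.

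**Case 1: $\beta\notin L_\pi$.** Injectivity gives $H\beta\notin HL_\pi$. The score of $\pi$ therefore has a positive limit.

**Case 2: $\beta\in L_\pi$.** Then $T$ strictly contains $S$, so the score of $\pi$ is at least $\Gamma\sigma^2(|S|+1)$. This exceeds the true score once $\Gamma>\|z\|^2$.

Let $\mathcal G$ be the event that $|S|\le k_0$ and $\pi^*$ is selected. There are finitely many patterns, so dominated convergence gives
$$\lim_{\sigma\to0}\mathbb P(\mathcal G^c)=\mathbb P\big(\mathrm{Bin}(m,\gamma_A)>k_0\big).$$
This tends to zero as $m\to\infty$.

On $\mathcal G$, the error vanishes outside $S$ and equals $\sigma(H_S^TH_S)^{-1}H_S^Tz$ on $S$. By Lemma 2,
$$\frac{\mathbb E[\|\hat\beta-\beta\|^21_{\mathcal G}]}{m\sigma^2}\le\frac{k_0(m-k_0-1)}{m(l-k_0-1)}\xrightarrow[m\to\infty]{}\frac{\gamma_1(1-\gamma_1)}{\rho-\gamma_1}.$$
Lemma 4 applies with any $c$ above this limit. Finally, let $\gamma_1\downarrow\gamma$ and $\rho\uparrow R$. ∎

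### B. A trace inequality for arbitrary matrices

For $0<\gamma<1$, $0<r\le1$ and $\tau>0$, consider the convex quadratic
$$q(x)=(\gamma-x)(r-x)-\tau x(1-x). \tag{6}$$
It is positive at $0$ and negative at $\min(\gamma,r)$. Let $x_\tau=x_\tau(\gamma,r)$ be its unique root between these points. This root is continuous in its parameters and tends to $\min(\gamma,r)$ as $\tau\to0$.

**Theorem 2.** Let $X$ be any $n\times p$ matrix with $\|X\|_F^2\le n$, and let $r=n/p\le1$. Let $S$ contain each index independently with probability $\gamma$. Then, for every $\tau>0$,
$$\frac1p\,\mathbb E\,\mathrm{tr}(\tau I+X_S^TX_S)^{-1}\ \ge\ \frac{\gamma-x_\tau}{\tau}=\frac{x_\tau(1-x_\tau)}{r-x_\tau}. \tag{7}$$

*Proof.* We start from the leave-one-out identities familiar from [22]. Put $h_j=X_j/\sqrt\tau$ and $s_j=1_{\{j\in S\}}$, and define
$$F=\Big(I+\sum_js_jh_jh_j^T\Big)^{-1},\qquad\bar F=\mathbb EF\succ0.$$
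Let $F_j$ be the same inverse with term $j$ removed, and let $\kappa_j=h_j^TF_jh_j$. Both are independent of $s_j$. The Sherman–Morrison formula gives
$$F=F_j-s_j\frac{F_jh_jh_j^TF_j}{1+\kappa_j}. \tag{8}$$
Since $I-F=\sum_js_jFh_jh_j^T$, it follows that
$$I-\bar F=\sum_j\mathbb E\,\frac{\gamma F_jh_jh_j^T}{1+\kappa_j}. \tag{9}$$

Set $\xi_j=\gamma\kappa_j/(1+\kappa_j)$ and $x=\frac1p\sum_j\mathbb E\xi_j$. Taking traces in (9) gives $\mathrm{tr}(I-\bar F)=px$. Thus $0\le x<\min(\gamma,r)$. Also,
$$\mathrm{tr}(I-F)=|S|-\tau\,\mathrm{tr}(\tau I+X_S^TX_S)^{-1}.$$
The left side of (7) is therefore $(\gamma-x)/\tau$, and it suffices to prove $q(x)\ge0$. We may assume $x>0$. Zero columns contribute zero to the sums below and are omitted from them.

The key step is to test (8) and (9) against the deterministic vectors
$$u_j=\bar F^{-1/2}h_j.$$
Let $b_j=u_j^TF_jh_j$. Multiplying (9) by $\bar F^{-1/2}$ and taking traces gives
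$$\Psi:=\mathrm{tr}\big(\bar F^{-1/2}-\bar F^{1/2}\big)=\sum_j\mathbb E\,\frac{\gamma b_j}{1+\kappa_j}. \tag{10}$$
The Cauchy–Schwarz inequality for the form $F_j$ gives $u_j^TF_ju_j\ge b_j^2/\kappa_j$. Hence, by (8),
$$\|h_j\|^2=u_j^T\bar Fu_j=\mathbb E\Big[u_j^TF_ju_j-\frac{\gamma b_j^2}{1+\kappa_j}\Big]\ge\mathbb E\,\frac{b_j^2(1-\xi_j)}{\kappa_j}. \tag{11}$$

Apply Cauchy–Schwarz to (10), using (11) and $\sum_j\|h_j\|^2\le n/\tau$:
$$\Psi^2\le\frac n\tau\sum_j\mathbb E\,\frac{\gamma^2\kappa_j}{(1+\kappa_j)^2(1-\xi_j)}=\frac n\tau\sum_j\mathbb E\,\frac{\xi_j(\gamma-\xi_j)}{1-\xi_j}.$$
The function $\frac{t(\gamma-t)}{1-t}=t-\frac{(1-\gamma)t}{1-t}$ is concave on $[0,1)$. Jensen's inequality over all $p$ columns yields
$$\Psi^2\le\frac{np}\tau\cdot\frac{x(\gamma-x)}{1-x}. \tag{12}$$

On the other hand, $t^{-1/2}-t^{1/2}$ is convex, and the eigenvalues of $\bar F$ have mean $1-x/r$. Hence
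$$\Psi\ge\frac{nx/r}{\sqrt{1-x/r}},\qquad\text{so}\qquad\Psi^2\ge\frac{np\,x^2}{r-x}. \tag{13}$$
Combining (12) and (13) gives $\tau x(1-x)\le(\gamma-x)(r-x)$, which is $q(x)\ge0$. ∎

**Corollary 1.** Consider any sequence of matrices with $\|X\|_F^2\le n$ and $n=\lfloor Rp\rfloor$, where $0<R\le1$. Let $S$ be drawn as in Theorem 2, or uniformly among sets of size $\lfloor\gamma p\rfloor$. Then, for every $\tau>0$,
$$\limsup_{p\to\infty}\frac1p\,\mathbb E\log\det\Big(I+\frac{X_S^TX_S}\tau\Big)\le\int_\tau^\infty x_t(\gamma,R)\,\frac{dt}t.$$
If $R>\gamma$, then also
$$\liminf_{p\to\infty}\frac1p\,\mathbb E\,\mathrm{tr}(X_S^TX_S)^{-1}\ge\frac{\gamma(1-\gamma)}{R-\gamma},$$
where the trace is infinite for a singular matrix.

*Proof.* Let $\lambda_i$ be the eigenvalues of $X_S^TX_S$, and put $x(t)=\frac1p\mathbb E\sum_i\frac{\lambda_i}{t+\lambda_i}$. Adding a column changes this sum by at most one. The two laws of $S$ can be coupled to differ in $O(\sqrt p)$ indices in expectation. So Theorem 2 gives $\limsup_px(t)\le x_t(\gamma,R)$ under either law.

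For the first claim, use
$$\log(1+\lambda/\tau)=\int_\tau^\infty\frac\lambda{t+\lambda}\frac{dt}t$$
and Fatou's lemma, with the dominating bound $x(t)/t\le t^{-2}$. For the second, use $1/\lambda\ge1/(\tau+\lambda)$ and let $\tau\to0$ after $p\to\infty$. ∎

*Remark 1.* For a Haar matrix, the limiting spectrum is that of a product of two free projections of traces $\gamma$ and $R$. This is the MANOVA law [23]. Multiplying the S-transforms $\frac{1+z}{\gamma+z}$ and $\frac{1+z}{R+z}$ [24] shows that its value of $x(\tau)$ is the root of (6). Thus (7) is asymptotically attained at every $\tau$, and the bounds in Corollary 1 are the MANOVA values. Unit norm frames are covered after scaling by $\sqrt{n/p}$.

### C. High SNR risk of fixed designs: Lower bound

The trace in (7) is a Bayes risk for a Gaussian prior. We now reduce a general prior to that case, uniformly over all designs.

Fix $0<\gamma'<\gamma$. Truncating the density of $P_c$ at a large enough height gives
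$$P=\gamma'P'+(1-\gamma')P'',$$
where $P''$ is a probability law and $P'$ has a bounded density $f$ and finite second moment. Let $S$ be the set of coordinates drawn from $P'$. For independent $B\sim P'$ and $Z\sim\mathcal N(0,1)$, define
$$\eta(v)=\mathrm{ent}(B+\sqrt vZ)-\mathrm{ent}(B)\ge0.$$
Both entropies are finite.

**Lemma 5.** We have $\eta(v)\to0$ as $v\to0$. Moreover, for every $\tau>0$, every adaptive design and every estimator,
$$\sqrt{\frac{\mathbb E\|\hat\beta-\beta\|^2}{p\sigma^2}}\ge\sqrt{\frac1p\,\mathbb E\,\mathrm{tr}(\tau I+X_S^TX_S)^{-1}}-\sqrt{\frac{2\eta(\sigma^2/\tau)}\tau}. \tag{14}$$

*Proof.* For $U=B+\sqrt vZ$,
$$\mathrm{ent}(U)=\tfrac12\log2\pi+\tfrac12\mathbb EU^2-\mathrm{KL}\big(\mathrm{law}(U)\,\|\,\mathcal N(0,1)\big).$$
Relative entropy is weakly lower semicontinuous. Hence $\limsup_{v\to0}\mathrm{ent}(U)\le\mathrm{ent}(B)$, which proves the first claim.

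Now put $v=\sigma^2/\tau$ and $u=\beta_S+\sqrt v\,z'$, where $z'$ is independent standard Gaussian noise. Give the estimator the side information $V=(\text{seed},S,\beta_{S^c},u)$.

The law $\Pi_V$ of $\beta_S$ given $V$ has density
$$\prod_{j\in S}\frac{f(b_j)\,\phi_v(b_j-u_j)}{(f*\phi_v)(u_j)}.$$
Compare it with $Q_V=\mathcal N(u,vI)$. The Gaussian factors cancel in the likelihood ratio, so
$$\mathbb E\,\mathrm{KL}(\Pi_V\|Q_V)=\mathbb E|S|\,\eta(v)\le p\,\eta(v).$$

Let $\Pi_{V,y}$ and $Q_{V,y}$ be the Bayes updates of these two laws by $y$. Both use the same conditional law of $y$ given $(V,\beta_S)$. The chain rule for relative entropy therefore gives, under the true model,
$$\mathbb E\,\mathrm{KL}(\Pi_{V,y}\|Q_{V,y})\le p\,\eta(v). \tag{15}$$

The pair $(V,y)$ determines $X$. So, even for an adaptive design, the likelihood as a function of $\beta_S$ is proportional to $\exp(-\|y-X\beta\|^2/2\sigma^2)$. Consequently $Q_{V,y}$ is Gaussian with covariance
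$$C=\sigma^2(\tau I+X_S^TX_S)^{-1}\preceq vI.$$
Lemma 3, Minkowski's inequality and (15) give
$$\sqrt{\mathbb E\,\mathrm{tr}\,C}\le\sqrt{\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(\Pi_{V,y})}+\sqrt{2vp\,\eta(v)}.$$
Finally, $\mathbb E\|\hat\beta-\beta\|^2\ge\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(\Pi_{V,y})$. Dividing by $\sigma\sqrt p$ proves (14). ∎

**Theorem 3.** If $\gamma<R\le1$, then $\liminf_{\sigma\to0}D_F/\sigma^2\ge\gamma(1-\gamma)/(R-\gamma)$.

*Proof.* A fixed design is independent of $S$. Condition on $X$, apply Theorem 2 with $\gamma'$ in place of $\gamma$, and insert the result in (14). The resulting bound does not depend on the design or the estimator. Letting $p\to\infty$ and then $\sigma\to0$ gives
$$\liminf_{\sigma\to0}\frac{D_F}{\sigma^2}\ge\frac{x_\tau(1-x_\tau)}{R-x_\tau},\qquad x_\tau=x_\tau(\gamma',R).$$
Let $\tau\downarrow0$, and then $\gamma'\uparrow\gamma$. ∎

## IV. High SNR risk of adaptive designs

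### A. High SNR risk of adaptive designs: Upper bound

A designer who knew the continuous coordinates would spend all the energy on them. We show that one extra measurement per block, with vanishing energy, suffices to locate them.

**Theorem 4.** If $\gamma<R\le1$, then $\limsup_{\sigma\to0}D_A/\sigma^2\le\gamma^2/R$.

*Proof.* Choose $\gamma_1$, $\rho$ and $A$ as in Theorem 1, and again let $S=\{j:\beta_j\notin A\}$. Take $m$ with $\gamma_Am+1\le\gamma_1m$. For $\sigma<1$, put
$$\alpha=\sqrt{\rho/\gamma_1},\qquad t=\sigma^{1/(m+1)}.$$
Let $z_0,\dots,z_m$ be independent standard Gaussian noises. First observe
$$y_0=\sum_{j=1}^mt^j\beta_j+\sigma z_0.$$
Then, for $j=1,\dots,m$, perform the following successive cancellation.

- **Step 1:** Compute $v_j=t^{-j}\big(y_0-\sum_{i<j}t^i\hat\beta_i\big)$.
- **Step 2:** If $\mathrm{dist}(v_j,A)\le\sqrt t$, let $\hat\beta_j$ be the nearest point of $A$.
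- **Step 3:** Otherwise measure with the row $\alpha e_j^T$ and divide by $\alpha$. This gives $\hat\beta_j=\beta_j+\sigma z_j/\alpha$.

Call decision $j$ correct if Step 3 is used when $j\in S$, and Step 2 returns $\beta_j$ when $j\notin S$. Let $\mathcal G$ be the event that all decisions are correct.

If the decisions before $j$ are correct, then
$$v_j-\beta_j=\sum_{i>j}t^{i-j}\beta_i+\sigma t^{-j}\Big(z_0-\frac1\alpha\sum_{i<j,\ i\in S}t^iz_i\Big).$$
Since $\sigma t^{-j}\le t$, this gives $|v_j-\beta_j|\le tK$, where
$$K=\sum_{i=1}^m|\beta_i|+|z_0|+\frac1\alpha\sum_{i=1}^m|z_i|.$$

Let $\Delta>0$ be the least distance between distinct points of $A\cup\{\beta_1,\dots,\beta_m\}$, with $\Delta=\infty$ if there is only one point. Whenever
$$tK<\sqrt t<\Delta/2,$$
decision $j$ is also correct. By induction, $\mathcal G$ then holds. Neither $K$ nor $\Delta$ depends on $\sigma$, so $\mathbb P(\mathcal G)\to1$.

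The number of measurements and the energy are bounded, and the first row has energy at most $mt^2$. Therefore
$$\mathbb EN\to1+\gamma_Am\le\rho m,\qquad\mathbb E\mathcal E\to\alpha^2\gamma_Am\le\rho m.$$
Furthermore,
$$\mathbb E\big[\|\hat\beta-\beta\|^21_{\mathcal G}\big]\le\frac{\sigma^2}{\alpha^2}\,\mathbb E\sum_{j\in S}z_j^2\le\frac{\gamma_1^2}\rho\,m\sigma^2.$$
The scheme thus has parameters $(\rho,\gamma_1^2/\rho,\theta)$ for every $\theta>0$. Apply Lemma 4, and let $\gamma_1\downarrow\gamma$ and $\rho\uparrow R$. ∎

### B. High SNR risk of adaptive designs: Lower bound

**Theorem 5.** If $0<R\le1$, then $\liminf_{\sigma\to0}D_A/\sigma^2\ge\gamma^2/R$. If $R<\gamma$, then $D_A/\sigma^2\to\infty$.

*Proof.* Use $S$ and $\gamma'$ from Lemma 5. The arithmetic–harmonic mean inequality and the energy budget give
$$\mathrm{tr}(\tau I+X_S^TX_S)^{-1}\ge\frac{|S|^2}{\tau|S|+n}.$$
The right side is convex in $|S|$, and $\mathbb E|S|=\gamma'p$. Hence (14) yields
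$$\liminf_{\sigma\to0}\frac{D_A}{\sigma^2}\ge\frac{\gamma'^2}{\tau\gamma'+R}.$$
Let $\tau\downarrow0$ and $\gamma'\uparrow\gamma$.

If $R<\gamma$, choose $\gamma'\in(R,\gamma)$. Since $X_S$ has rank at most $n$, the trace is at least $(|S|-n)/\tau$. Now (14) gives the lower bound $(\gamma'-R)/\tau$ for every $\tau>0$. ∎

*Remark 2.* Adaptivity leaves the threshold at $R=\gamma$ but changes the behaviour just above it. As $R\downarrow\gamma$, the first limit in (2) diverges, whereas the second tends to $\gamma$. Their ratio is $\frac{R(1-\gamma)}{\gamma(R-\gamma)}$. This is compatible with the minimax limits on adaptivity in [10], whose least favourable signals shrink with $\sigma$. Here the prior is fixed.

## V. Numerical comparison

The table evaluates the limiting ratio of risk to $\sigma^2$ for $\gamma=0.1$. The entries come from the formulas, not from simulation.

| $R$ | Gaussian design [1] | Best fixed design | Best adaptive design |
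|---|---|---|---|
| 0.11 | 10 | 9 | 0.091 |
| 0.2 | 1 | 0.9 | 0.05 |
| 0.5 | 0.25 | 0.225 | 0.02 |
| 1 | 0.111 | 0.1 | 0.01 |

At this sparsity, optimizing a fixed matrix gains 0.46 dB over a Gaussian matrix at every rate. Adaptivity gains a further 10 dB at $R=1$ and about 20 dB at $R=0.11$.

## VI. Conclusion

We have determined the high SNR risk of the optimal fixed and adaptive designs for every finite variance discrete–continuous prior, at every rate $R\in(\gamma,1]$. Both limits depend on the prior only through $\gamma$. The results concern statistical optimality, and the decoder in Lemma 4 uses exhaustive search. They do not give the optimal risk at a fixed noise level, or its exact high SNR value for priors with a singular continuous part.
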